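# How Few Label Combinations Can Identify Concepts? A Sharp Trade-off with Non-Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional generator must learn its concepts from a small fraction of the possible label combinations. For $n$ independent scalar concepts switched by binary labels, the existing guarantee needs at least $n+1$ combinations. We determine how much can be recovered from fewer, when the generator is an arbitrary injective map that also takes a Gaussian nuisance input. Suppose each concept's log-likelihood ratio has negentropy at most $J$. With $m$ combinations, where $1+\lceil\log_2(n+1)\rceil\le m\le n$, the best design and concept distributions guarantee

$$\frac{m-1}{n-m+1}\,J+O_n(1)$$

nats about every concept, and no choice does better. For each rank-deficient design that separates the attributes, we find the exact slope, which is set by the fractional arboricity of its label matrix. Specially constructed Gaussian mixtures attain it, and a variant tolerates approximate fitting. We also construct continuous concept densities for which $1+\lceil\log_2(n+1)\rceil$ combinations identify every concept exactly and determine all $2^n$ conditional distributions. No smaller number identifies all the concepts.

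## 1 Introduction

A face with a few dozen binary attributes has billions of possible descriptions, and a dataset shows only a few of them. A generator that composes attributes must therefore isolate each concept from examples in which many attributes change together.

*Learning Identifiable Concepts for Compositional Image Generation* (Anonymous; henceforth LIC) gives an identifiability guarantee for this task. Its Assumption A4 requires, for each concept, two training labels that differ only in that concept. This forces at least $n+1$ label combinations. The count looks unavoidable, because $m$ distributions supply only $m-1$ log-density ratios, and these cannot in general be solved for $n$ unknowns.

In this paper, we show that the missing equations limit the precision of recovery, by an amount that depends on how non-Gaussian the log-likelihood ratios are. We use only unpaired distributions and assume nothing about the generator beyond measurability and injectivity. Our contributions are as follows.

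- (i) For every design, we determine the best information about the concepts that can be guaranteed at negentropy $J$, up to an additive term independent of $J$ (Theorem 1).
- (ii) We find a design with the optimal slope for every number of combinations (Theorem 2).
- (iii) We construct concepts with $C^1$ activating functions that are exactly identifiable from the smallest possible number of combinations, $1+\lceil\log_2(n+1)\rceil$ (Theorem 3).
- (iv) We construct smooth concepts whose recovery at any prescribed resolution survives an explicit total variation error (Theorem 4).

The impossibility bounds hold for all concept distributions satisfying our assumptions. The positive results below $n+1$ combinations concern distributions that we construct.

## 2 Related Work

**Nonlinear ICA and Concept Learning.** With general nonlinear mixing, standard guarantees use a number of distributions linear in $n$. Hyvärinen et al. (2019) use $2n+1$, and Khemakhem et al. (2020) use $n+1$ for one-parameter exponential families. Wendong et al. (2023) obtain linear counts for interventions with known targets. Mahajan et al. (2025) and Yi et al. (2026) guarantee extrapolation to the affine hull of the training labels. For exponential tilts with too few labels, Yi et al. identify the projection of the concepts onto the observed span. Our mixtures are such tilts, and we quantify recovery outside that span. Theorem 3 extrapolates outside the affine hull.

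**Identifiability from Few Environments.** Sublinear counts are known under additional structure. Lee et al. (2026) use linear mixing, Montagna & Locatello (2026) use a triangular Jacobian, and Kivva et al. (2022) use piecewise affine decoders. Barin-Pacela et al. (2024) recover quantized factors from density discontinuities under a diffeomorphism. The closest count is that of Cao et al. (2026), who need exactly $\lceil\log_2(n+1)\rceil$ interventions under nonlinear mixing. They also recover hidden targets and a causal graph, but they observe the same unit before and after each intervention. We reach the same count without pairing, for constructed independent concepts with known labels.

**Sources of the Techniques.** Lemma 1 is the classical functional-equation argument for linear forms (Kagan et al., 1973). Recovering concentrated real variables from few linear measurements is the idea behind analog compression (Wu & Verdú, 2010) and real interference alignment (Motahari et al., 2014). Encoding several variables in one sum goes back to Kolmogorov (1957). Our spurious models are measure-preserving maps in the tradition of Hyvärinen & Pajunen (1999), built from the transformation of Rosenblatt (1952).

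## 3 Concept Recovery from Few Label Combinations

### 3.1 Image Generation Process

A *model* generates an image by

$$x=g(z_1,\dots,z_n,z_c),$$

where $g$ is an injective Borel map between Euclidean spaces. Given a label $a\in\{0,1\}^n$, the latent variables are independent, $z_i\sim p_{i,a_i}$, and the law of $z_c$ does not depend on $a$. The laws $p_{i,0}$ and $p_{i,1}$ are mutually absolutely continuous. In LIC they are the images of a noise variable under the deactivating and activating functions.

Let $P_a$ be the law of $x$, and set

$$\ell_i=\log\frac{dp_{i,1}}{dp_{i,0}},\qquad u_i=\ell_i(z_i).$$

Since $g$ is injective, we regard all latent variables as functions of $x$. The true model is always assumed to satisfy:

- *R1 (Concept regularity): each $z_i$ is scalar and has a density, and $\ell_i$ is strictly monotone.*
- *R2 (Remaining part): $z_c$ is standard Gaussian, of dimension at least one.*

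R1 replaces Assumption A3 of LIC. The proof there uses A3 to conclude that the density ratio has nonzero derivative, and we keep only the resulting monotonicity.

A *design* $\mathcal A\subseteq\{0,1\}^n$ is the set of training labels. A *fit* is any model, written with hats, such that $\hat P_a=P_a$ for all $a\in\mathcal A$. A fit need not satisfy R1 or R2, and its concepts may have any dimension.

### 3.2 Label Designs and Guaranteed Information

Fix one training label as a reference, and rename "on" and "off" so that this label is $0$. Probabilities and information quantities refer to $P_0$ unless stated otherwise. Logarithms are natural unless a base is shown.

Let $C\in\{0,1\}^{r\times n}$ have as its rows a maximal linearly independent set of training labels. Write $c_i$ for its columns and $\operatorname{rk}S$ for the rank of $\{c_i:i\in S\}$. Since $dP_a/dP_0=e^{a\cdot u}$, a model is a fit exactly when

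$$\hat P_0=P_0\quad\text{and}\quad C\hat u=Cu\ \text{ almost surely}.\tag{1}$$

The design is *separating* if the $c_i$ are nonzero and distinct. Equivalently, no attribute is constant, and no two attributes always agree or always disagree. The *fractional arboricity* of a separating design is

$$\rho=\max_{\emptyset\ne S\subseteq[n]}\frac{|S|}{\operatorname{rk}S}.$$

We have $\rho=1$ exactly when $r=n$, which holds under A4.

We measure recovery by mutual information, because it is unchanged by the invertible transformations that LIC allows. Define

$$R_i=\inf_{\text{fits}}I(z_i;\hat z_i).$$

The *negentropy* of a real variable $v$ is $\frac12\log(2\pi e\operatorname{Var}v)-h(v)$, where $h$ is differential entropy. It is zero for Gaussians, and we take it to be infinite if $v$ has no density or has infinite variance. Let $R(\mathcal A,J)$ be the supremum of $\min_iR_i$ over true models in which every $u_i$ has negentropy at most $J$.

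### 3.3 Identifiability Guarantees and Their Limits

**Theorem 1 (Information guaranteed by a design).** *Assume R1 and R2, and let $0\le J<\infty$.*

- *(a) If $\mathcal A$ is not separating, then $\min_iR_i=0$ for every true model.*
- *(b) If $\mathcal A$ is separating and $\rho=1$, then every fit has $\hat u=u$, and every $R_i$ is infinite.*
- *(c) If $\mathcal A$ is separating and $\rho>1$, then*

$$\frac{J-3\rho\log(8n)}{\rho-1}\ \le\ R(\mathcal A,J)\ \le\ \frac{J+\frac12\log n}{\rho-1}.\tag{2}$$

Parts (a) and (b) are standard observations, and (c) is the main result. The proof is in Appendices A–C.

Both sides of (2) persist for smooth models. The left side is attained, for every $g$, by finite Gaussian mixtures with affine $\ell_i$. The right side uses fits that keep the true concept laws and replace $g$ by $g\circ\pi$. The map $\pi$ is a $C^\infty$ diffeomorphism whenever each $\ell_i$ is a $C^\infty$ diffeomorphism of $\mathbb R$ and each $u_i$ has a positive Schwartz density. These conditions hold for the mixtures.

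Put $m_0=1+\lceil\log_2(n+1)\rceil$.

**Theorem 2 (Best use of $m$ combinations).** *Assume R1 and R2. Let $R_m(J)$ be the maximum of $R(\mathcal A,J)$ over designs with $m\le2^n$ labels. Then $R_m(J)=0$ for $m<m_0$, and $R_m(J)=\infty$ for $m\ge n+1$. For $m_0\le m\le n$,*

$$\frac{(m-1)J-3n\log(8n)}{n-m+1}\ \le\ R_m(J)\ \le\ \frac{(m-1)\left(J+\frac12\log n\right)}{n-m+1}.$$

The proof is in Appendix D. Thus $m_0$ combinations give any finite precision for suitable smooth concepts, while exact identification at finite negentropy needs $n+1$. At infinite negentropy, $m_0$ combinations can give exact identification.

**Theorem 3 (Exact identification from logarithmically many combinations).** *For every $n$, there are positive continuous densities $p_{i,0},p_{i,1}$ on $\mathbb R$ satisfying R1 with the following property. For every generator, every separating design and every fit,*

$$z_i=\ell_i^{-1}\big(\hat\ell_i(\hat z_i)\big)\ \text{ almost surely for all } i,\qquad \hat P_a=P_a\ \text{ for all } a\in\{0,1\}^n.$$

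The proof is in Appendix E. If the fit also satisfies R1, the transformation relating $\hat z_i$ to $z_i$ is invertible, which is the conclusion of LIC. Separating designs with $m_0$ labels exist, and Theorem 1(a) excludes smaller designs. The activating functions here are $C^1$ diffeomorphisms, whereas LIC assumes $C^2$.

Our last result removes exact distribution matching.

**Theorem 4 (Recovery from approximate fits).** *Let $\mathcal A$ be separating, let $N\ge2$ be an integer, and let $0<\varepsilon<1$. There are concept laws satisfying R1, with each $p_{i,0}$ an equal mixture of $N$ Gaussians, for which the following holds with every generator. Let $k_i$ index the mixture centre nearest to $z_i$. If a model satisfies*

$$\max_{a\in\mathcal A}\operatorname{TV}(\hat P_a,P_a)\le\varepsilon\,(8nN)^{-2\rho-4},$$

*then there are functions $\phi_i$ such that $P_0\big(\phi_i(\hat z_i)=k_i\text{ for all }i\big)\ge1-\varepsilon$.*

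The proof is in Appendix F. The mixture components there are well separated, so $k_i$ is nearly uniform on $N$ values. When $m$ is a fixed fraction of $n$, the designs of Theorem 2 have bounded $\rho$, and the tolerance is inverse polynomial in $n$ and $N$.

## 4 Examples

**Car9.** This dataset in LIC trains on six of the nine pairs of three car types and three colours. The six pairs form a cycle between types and colours. With one binary label per type and per colour, no two training labels differ in exactly one entry, so A4 fails. The type columns and the colour columns span complementary planes, with three pairwise nonparallel columns in each. Hence $\rho=3/2$ and $R(\mathcal A,J)=2J+O(1)$.

**Gaussian concepts.** If activation shifts the mean of a Gaussian concept, then $J=0$. With $m=o(n/\log n)$ combinations, some fit retains only $o(1)$ nats about some concept.

**Thirty-seven attributes.** For the number of face attributes used in LIC, A4 needs at least 38 combinations. The concepts of Theorem 3 need seven.

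## 5 Limitations, Discussion, and Conclusion

Our positive results show what is possible within the model. We do not claim that natural concepts resemble the constructed ones, and we give no efficient estimator. In Theorem 4, each label changes its concept's distribution only slightly, and we do not claim that the exponent is optimal. We assume that concepts are independent given the label. We do not identify $z_c$, so the results do not cover editing of individual images.

Within these limits, the cost of dropping A4 is determined. Below $m_0$ combinations, some concept can be lost entirely. From $m_0$ to $n$ combinations, the best guarantee grows linearly with negentropy, at slope exactly $(m-1)/(n-m+1)$.

## References

- Anonymous. Learning identifiable concepts for compositional image generation. Manuscript under double-blind review.
- V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, P. Vincent. On the identifiability of quantized factors. *CLeaR*, 2024.
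- H. Cao, Z. Hao, Z. You, L. Guo, T. Li. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.
- J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards*, 69B, 1965.
- H. Hollmann, L. Tolhuizen. Optimal codes for correcting a single (wrap-around) burst of erasures. *IEEE Trans. Inf. Theory*, 2008.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.
- A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- A. Kagan, Yu. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
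- B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
- D. Mahajan et al. Compositional risk minimization. *ICML*, 2025.
- F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
- A. Motahari, S. Oveis-Gharan, M. Maddah-Ali, A. Khandani. Real interference alignment: Exploiting the potential of single antenna systems. *IEEE Trans. Inf. Theory*, 2014.
- J. Mycielski. Independent sets in topological algebras. *Fund. Math.*, 55, 1964.
- M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
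- A. Ruciński, A. Vince. Strongly balanced graphs and random graphs. *J. Graph Theory*, 1986.
- L. Wendong et al. Causal component analysis. *NeurIPS*, 2023.
- Y. Wu, S. Verdú. Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*, 2010.
- S. Yi, Y. Lu, C. Squires, P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

## A Proof of Theorem 1: Extreme Cases and Impossibility

**Parts (a) and (b).** If $c_i=0$, exchange the roles of $z_i$ and the first coordinate $z_{c,1}$ of $z_c$. If $c_i=c_j$, exchange concepts $i$ and $j$ together with their laws. In both cases we obtain a fit with $\hat z_i$ independent of $z_i$.

If $\rho=1$, then $C$ is injective and (1) gives $\hat u=u$. By R1, the atomless variable $z_i$ is then a function of $\hat z_i$, so $I(z_i;\hat z_i)=\infty$.

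We now prove the right side of (2). Let $S$ attain $\rho$, and put $s_i^2=\operatorname{Var}u_i\in(0,\infty)$.

**Step 1: a basis adapted to the variances.** Choose a basis $B\subseteq S$ of the columns in $S$ that maximizes the volume spanned by $\{s_bc_b:b\in B\}$. Set $T=S\setminus B$, so that $|T|=(\rho-1)|B|$. Write $c_j=\sum_b\Lambda_{bj}c_b$ for $j\in T$.

Replacing $b$ by $j$ multiplies the volume by $|\Lambda_{bj}|s_j/s_b$, so this factor is at most one. Therefore $y=u_B+\Lambda u_T$ satisfies

$$\operatorname{Var}y_b\le(1+|T|)s_b^2\le ns_b^2.$$

Independence of the $u_i$ and the Gaussian maximum-entropy bound give

$$\sum_{j\in T}I(u_j;y)\le I(u_T;y)=h(y)-h(u_B)\le\sum_{b\in B}\Big[\tfrac12\log(2\pi e\,ns_b^2)-h(u_b)\Big]\le|B|\big(J+\tfrac12\log n\big).$$

Hence some $j\in T$ has $I(u_j;y)\le(J+\frac12\log n)/(\rho-1)$.

**Step 2: a fit that loses everything else about $z_j$.** Order $T$ with $j$ first. To each coordinate of $u_T$, apply its conditional distribution function given $y$ and the earlier coordinates, followed by the normal quantile function $\Phi^{-1}$. Since $(y,u_T)$ has a density, this defines a Borel map

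$$\Psi:(y,u_T)\mapsto(y,w)$$

that is injective on a set of full measure. The vector $w$ is standard Gaussian and independent of $y$. Moreover, $u_j=Q(y,w_1)$ almost surely, where $Q$ is a conditional quantile function composed with $\Phi$.

In the coordinates $(y,w,u_{[n]\setminus S},z_c)$, exchange $w_1$ and $z_{c,1}$. This is a measure-preserving involution. It induces an involution $\pi$ on a Borel set of latent values of full measure, which we extend by the identity.

The vector $Cu$ depends only on $y$ and $u_{[n]\setminus S}$, so $\pi$ preserves it. By (1), the generator $g\circ\pi$ with the true latent laws is a fit. It has $\hat u_j=Q(y,z_{c,1})$, and therefore

$$I(z_j;\hat z_j)=I(u_j;\hat u_j)\le I\big(u_j;(y,z_{c,1})\big)=I(u_j;y).$$

This proves the bound.

**Smoothness.** If the $u_i$ have positive Schwartz densities, then so do $(y,u_T)$ and all its marginals. Differentiating under the integral shows that each conditional distribution function is smooth. Each increases from $0$ to $1$ with positive derivative in its own coordinate. Thus $\Psi$ is a smooth triangular bijection with nonzero Jacobian determinant. If the $\ell_i$ are smooth diffeomorphisms of $\mathbb R$, then $\pi$ is a smooth diffeomorphism. ∎

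## B Two Lemmas and the Mixture Model

Throughout this appendix the design is separating, and $\odot$ denotes the entrywise product.

**Lemma 1 (Laws of fitted likelihood ratios).** *Let $v_i=y_i+\sigma\xi_i$, where $\sigma\ge0$, the $y_i$ are bounded, the $\xi_i$ are standard Gaussian, and all are independent. Suppose $\hat v$ has independent coordinates and $C\hat v$ has the law of $Cv$. Then $\hat v$ has the law of $y+b+\tau\odot\xi$ for some $b,\tau\in\mathbb R^n$ with*

$$Cb=0,\qquad \sum_iC_{li}\tau_i^2\le n\sigma^2\ \text{ for every row } l.$$

*Proof.* Let $K_i$ and $\hat K_i$ be the cumulant generating functions of $v_i$ and $\hat v_i$. By independence,

$$\sum_i\hat K_i(c_i\cdot t)=\sum_iK_i(c_i\cdot t)\qquad(t\in\mathbb R^r).\tag{3}$$

The right side is finite and every $c_i$ is nonzero. So each $\hat K_i$ is finite, and hence smooth, on $\mathbb R$.

Distinct nonzero binary vectors are not parallel. Fix $i$. For each $j\ne i$, differentiate (3) in a direction orthogonal to $c_j$ but not to $c_i$. Only the $i$-th terms survive, so $\hat K_i-K_i$ is a polynomial.

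The right side of (3) is $O(1+|t|^2)$, and Jensen's inequality bounds each $\hat K_j$ below by a linear function. The polynomial therefore has degree at most two, and

$$\hat K_i(s)=\log\mathbb Ee^{sy_i}+b_is+\beta_is^2/2$$

for some $b_i,\beta_i$. The first term is $O(|s|)$, so the linear lower bound forces $\beta_i\ge0$. Setting $\tau_i=\sqrt{\beta_i}$ identifies the law of $\hat v_i$.

Finally, restrict (3) to the $l$-th coordinate axis. This gives $(Cb)_l=0$ and $\sum_iC_{li}\tau_i^2=\sigma^2\sum_iC_{li}$. ∎

**Lemma 2 (Separated centres).** *Let $N\ge1$ be an integer, let $\gamma\in\{\rho,2\rho\}$, and put $M=2(8nN)^\gamma$. There is $\alpha\in[0,1)^n$ such that, for all $d\in\mathbb Z^n$ with $\|d\|_\infty\le2N$:*

- *(a) If $d\ne0$, some coordinate of $C(\alpha\odot d)$ is more than $1/M$ from $\mathbb Z$.*
- *(b) If $\gamma=2\rho$ and $d$ has a nonzero entry outside position $i$, then $w\cdot C(\alpha\odot d)$ is more than $1/M$ from $\mathbb Z$ for some $w\in\mathbb Z^r$ with $w\cdot c_i=0$ and $\|w\|_1\le2$.*

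*Proof.* Choose $\alpha$ uniformly. Any $q$ linearly independent integer linear forms in $\alpha$ are jointly uniform modulo one. They all lie within $1/M$ of $\mathbb Z$ with probability $(8nN)^{-\gamma q}$.

For (a), there are $(4N)^{|S|}$ vectors $d$ with support $S$. Each supplies $\operatorname{rk}S\ge|S|/\rho$ independent forms. The failure probability is at most

$$\sum_{S\ne\emptyset}(4N)^{|S|}(8nN)^{-|S|}=\Big(1+\frac1{2n}\Big)^n-1<0.65.$$

For (b), the forms do not involve $d_i$, so we may take $d$ with nonempty support $S\not\ni i$. The permitted vectors $w$ span $c_i^\perp$, because they include $e_l$ when $C_{li}=0$ and $e_l-e_{l'}$ when $C_{li}=C_{l'i}=1$. Since $\operatorname{rk}(S\cup\{i\})\ge2$, the number of independent forms is

$$\operatorname{rk}(S\cup\{i\})-1\ \ge\ \tfrac12\operatorname{rk}(S\cup\{i\})\ \ge\ \frac{|S|+1}{2\rho}.$$

Summing over $i$, $S$ and $d$ bounds the failure probability by $0.65\,n/(8nN)<0.09$. The two failure probabilities sum to less than one. ∎

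**The mixture model.** For $k\in[N]$, let $\mu_i(k)$ be $M$ times the fractional part of $\alpha_ik$. For $k\in[N]^n$, write $\mu(k)=(\mu_i(k_i))_i$. Then

$$C\big(\mu(k)-\mu(k')\big)\equiv M\,C\big(\alpha\odot(k-k')\big)\pmod{M\mathbb Z^r}.\tag{4}$$

By Lemma 2(a), the points $C\mu(k)$ are more than $1$ apart in the supremum norm. In particular, the centres of any one concept are more than $1$ apart.

For $\sigma,\theta>0$, define

$$p_{i,0}=\frac1N\sum_{k=1}^N\mathcal N\big(\mu_i(k),\sigma^2\big),\qquad p_{i,1}(z)=e^{\theta z-\kappa_i}p_{i,0}(z),\tag{5}$$

where $\kappa_i$ normalizes the second density. Both laws are Gaussian mixtures, and $u_i=\theta z_i-\kappa_i$. For any estimated model, put

$$\hat v_i=(\hat u_i+\kappa_i)/\theta.$$

Each $\hat v_i$ is a function of $\hat z_i$, so these variables are independent under $\hat P_0$.

## C Proof of Theorem 1: Achievability

Since the design is separating and $\rho>1$, we have $n\ge3$ and $r\le n-1$. Use (5) with $\gamma=\rho$, $\sigma=1/(4n^2)$ and any $\theta>0$. On an enlarged probability space, write $z=\mu(k)+\sigma\xi$, where $k$ is uniform on $[N]^n$ and $\xi$ is an independent standard Gaussian vector.

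**Step 1: an entropy bound.** Let $\lfloor X\rceil$ be the integer nearest to $X$. We claim that

$$\mathbb EX^2\le\frac1{4n^3}\quad\Longrightarrow\quad H(\lfloor X\rceil)\le\frac3n.\tag{6}$$

Indeed, $|\lfloor X\rceil|\le4X^2$. Bounding the entropy by the cross-entropy with the law on $\mathbb Z$ proportional to $(2n)^{-|j|}$ gives

$$H(\lfloor X\rceil)\le\log\frac{2n+1}{2n-1}+\frac{\log(2n)}{n^3}\le\frac3n.$$

The pair $(z_i,\lfloor\sigma\xi_i\rceil)$ confines $\mu_i(k_i)$ to an interval of length one, and so determines $k_i$. Thus

$$H(k_i\mid z_i)\le3/n.\tag{7}$$

**Step 2: every fit nearly determines the component.** For a fit, (1) gives $C\hat v=Cz$. By Lemma 1, we can enlarge the space again and write

$$\hat v=\mu(\hat k)+b+\tau\odot\hat\xi,$$

where $(\hat k,\hat\xi)$ has the law of $(k,\xi)$. Since $Cb=0$,

$$X:=C\big(\mu(k)-\mu(\hat k)\big)=C(\tau\odot\hat\xi-\sigma\xi).$$

By the triangle inequality in $L^2$, each coordinate has $\mathbb EX_l^2\le4n\sigma^2=1/(4n^3)$. We also have $\tau_i^2\le n\sigma^2$, because $c_i\ne0$.

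The rounded vector $\lfloor X\rceil$ determines $k-\hat k$. To see this, suppose that two pairs $(k,\hat k)$ and $(k',\hat k')$ give the same rounded vector. Their values of $X$ differ by at most one in each coordinate. By (4) and Lemma 2(a), the vector $d=(k-\hat k)-(k'-\hat k')$ is zero.

As in Step 1, the pair $(\hat v_i,\lfloor\tau_i\hat\xi_i\rceil)$ determines $\hat k_i$. So $k_i$ is a function of $\hat v_i$ and of $r+1$ rounded variables covered by (6). This gives $H(k_i\mid\hat v_i)\le3(r+1)/n$. Combining this with (7),

$$I(z_i;\hat z_i)\ge I(z_i;\hat v_i)\ge I(k_i;\hat v_i)-H(k_i\mid z_i)\ge\log N-\frac{3(r+2)}n\ge\log N-4.\tag{8}$$

**Step 3: the negentropy.** We have $\operatorname{Var}z_i\le M^2$ and

$$h(z_i)=\tfrac12\log(2\pi e\sigma^2)+\log N-H(k_i\mid z_i).$$

Negentropy is invariant under invertible affine maps. By (7), the negentropy of $u_i$ is therefore at most

$$\log\frac M{\sigma N}+1\le(\rho-1)\log N+(\rho+2)\log(8n).\tag{9}$$

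If $J<(\rho+2)\log(8n)$, the left side of (2) is negative, and Gaussian concepts suffice. Otherwise, take the largest $N$ for which the right side of (9) is at most $J$. Then

$$(\rho-1)\log(2N)\ge J-(\rho+2)\log(8n).$$

Since $4+\log2\le2\log(8n)$, inequality (8) gives $(\rho-1)R_i\ge J-3\rho\log(8n)$ for every $i$. ∎

## D Proof of Theorem 2

A design with $m$ labels has $r\le m-1$. If it is separating, then $n\le2^{m-1}-1$ and $\rho\ge n/(m-1)$. With Theorem 1, this proves the case $m<m_0$ and the upper bound. For $m\ge n+1$, use any design containing $0,e_1,\dots,e_n$.

Call a list of vectors in $\mathbb R^r$ *balanced* if every $k$-dimensional subspace contains at most a fraction $k/r$ of the list. Bases are balanced, and so are concatenations of balanced lists.

**Lemma 3.** *If $1\le r\le n\le2^r-1$, there is a balanced set of $n$ distinct nonzero vectors in $\{0,1\}^r$.*

Apply the lemma with $r=m-1$ and use these vectors as the columns of $C$. The matrix has rank $r$, so its rows together with $0$ form $m$ distinct labels. This design is separating with $\rho=n/(m-1)$, and (2) gives the lower bound.

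Ruciński & Vince (1986) prove an analogue of the lemma for graphs. The recursion below is of the kind used by Hollmann & Tolhuizen (2008).

*Proof of Lemma 3.* **Short lists.** We first show that for all $r,s\ge1$, some binary $r\times s$ matrix $P$ makes the columns of $[I_r\mid P]$ balanced. We use induction on $r+s$.

- If $s=r$, take $P=I_r$.
- If $s>r$, append $I_r$ to the solution for $(r,s-r)$.
- If $s<r$, the preceding case gives a balanced matrix $[P^\top\mid I_s]$, with rank function $\operatorname{rk}'$. The matrix $[I_r\mid P]$ represents its dual matroid. So a set $S$ of its columns has rank

$$|S|-s+\operatorname{rk}'(S^c)\ge|S|-s+\frac{s(r+s-|S|)}{r+s}=\frac{r|S|}{r+s}.$$

A balanced list of fewer than $2r$ vectors has no zero or repeated vector. Together with the standard basis, this settles $r\le n<2r$.

**Long lists.** Now let $n\ge2r$. A $k$-dimensional subspace projects injectively onto some $k$ coordinates, so it contains at most $2^k-1$ nonzero binary vectors. Put $\beta=(2^{r-1}-1)/(r-1)$. Since $(2^k-1)/k$ increases with $k$, every set of at least $\beta r$ nonzero binary vectors is balanced.

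It remains to treat $2r\le n<\beta r$, which forces $r\ge4$. Write $n=s+qr$ with $r\le s<2r$, and take a balanced set $D$ of size $s$. The set $E$ of remaining nonzero binary vectors has $|E|\ge qr$. It also has $|E|\ge\beta r$:

- If $r=4$, then $n\in\{8,9\}$ and $|E|\ge10>28/3$.
- If $r\ge5$, then $|E|\ge2^r-2r\ge\beta r$. The last inequality is equivalent to $r(2r-3)\le2^{r-1}(r-2)$, which holds for $r\ge5$.

So $E$ is balanced, and every $F\subseteq E$ satisfies

$$|E\setminus F|\ge|E|\,(1-\operatorname{rk}F/r)\ge q(r-\operatorname{rk}F).$$

The base-packing theorem (Edmonds, 1965) states that a rank-$r$ matroid on $E$ has $q$ disjoint bases exactly when $|E\setminus F|\ge q(r-\operatorname{rk}F)$ for all $F$. Adding $q$ such bases to $D$ completes the construction. ∎

## E Proof of Theorem 3

**Construction.** There is a Cantor set in $\mathbb R$ whose elements are linearly independent over $\mathbb Q$ (Mycielski, 1964). Choose pairwise disjoint Cantor subsets $K_{ij}$ of it, for $i\in[n]$ and $j\ge1$. Let $I_1,I_2,\dots$ list the nonempty open subintervals of $(0,1)$ with rational endpoints.

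For each $(i,j)$, choose a nonzero rational $q_{ij}$ that scales some point of $K_{ij}$ into $I_j$. Shrink $K_{ij}$ to a smaller Cantor set around that point, so that $q_{ij}K_{ij}\subset I_j$. The sets

$$E_i=\bigcup_jq_{ij}K_{ij}$$

are pairwise disjoint, and their union is linearly independent over $\mathbb Q$.

Put an atomless measure of mass $2^{-j}$ on each $q_{ij}K_{ij}$, and sum over $j$. The resulting probability law is concentrated on $E_i$, is atomless, and charges every open subinterval of $(0,1)$. Its distribution function $F_i$ is therefore an increasing homeomorphism of $(0,1)$. Define

$$p_{i,0}=\mathcal N(0,1),\qquad p_{i,1}(z)=\exp\big(F_i^{-1}(\Phi(z))-\kappa_i\big)\,p_{i,0}(z),$$

where $\kappa_i$ is the normalizer. These densities are positive and continuous, and R1 holds. Their increasing transport maps from Gaussian noise are $C^1$ diffeomorphisms. The variable $y_i=u_i+\kappa_i$ is bounded and lies in $E_i$ almost surely.

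**Identification.** For a fit, put $\hat y_i=\hat u_i+\kappa_i$. By (1) and Lemma 1 with $\sigma=0$, the variable $\hat y_i$ has the law of $y_i+b_i$. Since $\mathbb Ee^{\hat u_i}=\mathbb Ee^{u_i}=1$, we have $b_i=0$. Hence $\hat y_i\in E_i$ almost surely.

Each row $l$ of (1) now reads

$$\sum_{i:\,C_{li}=1}\hat y_i=\sum_{i:\,C_{li}=1}y_i.$$

Rational independence forces the two sums to have the same terms. Disjointness of the $E_i$ then gives $\hat y_i=y_i$ for every $i$ in the sum. Every $i$ occurs in some row, so $\hat u=u$, which is the first claim. For every $a\in\{0,1\}^n$, it follows that

$$d\hat P_a=e^{a\cdot\hat u}\,d\hat P_0=e^{a\cdot u}\,dP_0=dP_a.\qquad∎$$

## F Proof of Theorem 4

Put $\delta=\varepsilon(8nN)^{-2\rho-4}$, and use (5) with $\gamma=2\rho$ and $\theta=1/(nM)$. Let $\Omega$ be the set of images for which $\|z-\mu(k)\|_\infty\le1/(16n)$, where $k$ indexes the nearest centres. Choose $\sigma\le1$ small enough that $P_0(\Omega)\ge1-\delta$. Then $\hat P_0(\Omega)\ge1-2\delta$.

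**Step 1: the likelihood ratios nearly agree.** Fix a row $a$ of $C$. Let $L=e^{a\cdot u}$ and $\hat L=e^{a\cdot\hat u}$, each extended by $1$ outside the range of its generator. With densities taken against a common dominating measure,

$$(\hat L-L)\hat p_0=(\hat p_a-p_a)+L(p_0-\hat p_0).$$

Dividing by $1+L$ and integrating absolute values gives

$$\int\frac{|\hat L-L|}{1+L}\,d\hat P_0\le4\delta.\tag{10}$$

Since $\kappa_i\le\theta M+\theta^2/2$, we have $u_i\ge-2/n$ on $\Omega$. Hence $L/(1+L)>1/9$ there.

We also have $\hat L/L=\exp(\theta\,a\cdot(\hat v-z))$. If $|a\cdot(\hat v-z)|>1/16$, then $|\hat L/L-1|\ge\theta/32$. By (10) and Markov's inequality, this occurs within $\Omega$ with $\hat P_0$-probability at most $1152\,\delta/\theta$.

Take a union bound over the rows. Outside an event of $\hat P_0$-probability at most $\eta=1200\,n^2M\delta$, the image lies in $\Omega$ and

$$\|C(\hat v-\mu(k))\|_\infty\le1/8.\tag{11}$$

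**Step 2: changing one coordinate changes at most one component.** Let $\Gamma$ be the set of $v\in\mathbb R^n$ such that $\|C(v-\mu(k'))\|_\infty\le1/8$ for some $k'\in[N]^n$. By Lemma 2(a), this $k'$ is unique. Denote it by $D(v)$, and set $\Delta(v)=v-\mu(D(v))$.

Suppose $v,v'\in\Gamma$ differ only in coordinate $i$. Then

$$\big\|(v_i-v_i')c_i-C\big(\mu(D(v))-\mu(D(v'))\big)\big\|_\infty=\|C(\Delta(v)-\Delta(v'))\|_\infty\le1/4.$$

Every $w$ with $w\cdot c_i=0$ and $\|w\|_1\le2$ therefore satisfies

$$\big|w\cdot C\big(\mu(D(v))-\mu(D(v'))\big)\big|\le1/2.$$

By (4) and Lemma 2(b), $D(v)$ and $D(v')$ agree outside coordinate $i$. So $\Delta(v)-\Delta(v')$ vanishes outside coordinate $i$. Since $c_i\ne0$, its $i$-th entry has absolute value at most $1/4$.

**Step 3: resampling.** Work under $\hat P_0$, and let $v'$ be an independent copy of $\hat v$. Pass from $\hat v$ to $v'$ by replacing one coordinate at a time. The coordinates are independent, so every intermediate vector has the law of $\hat v$.

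With probability at least $1-(n+1)\eta$, inequality (11) holds and all these vectors lie in $\Gamma$. On that event $D(\hat v)=k$, and Step 2 gives $\|\Delta(\hat v)-\Delta(v')\|_\infty\le1/4$.

By averaging, we can fix a value $v'\in\Gamma$ for which the conditional probability is at least as large. Put $b=\Delta(v')$. With $\hat P_0$-probability at least $1-(n+1)\eta$,

$$|\hat v_i-b_i-\mu_i(k_i)|\le1/4\quad\text{for all } i.$$

Let $\phi_i(\hat z_i)$ index the centre nearest to $\hat v_i-b_i$. The centres are more than $1$ apart, so $\phi_i(\hat z_i)=k_i$ for all $i$ on this event.

Passing from $\hat P_0$ to $P_0$ costs at most $\delta$, where images outside the range of the estimated generator count as failures. Since $N\ge2$, the total failure probability is at most

$$(n+1)\eta+\delta\le5000\,n^3(8nN)^{2\rho}\delta\le\varepsilon.\qquad∎$$
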